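# The Worst Case of the Spectral Bound for D-Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask by how large a factor the spectral bound of Ko, Lee and Wayne can exceed the D-optimal value when $k$ of $n$ candidate points are added to a nonsingular design for $m$ parameters. With $r=\min\{k,m\}$, averaging over all designs limits the factor to $\binom nr/\binom kr$. We show that (*i*) if $m\ge\delta k$ and $n\ge(1+\delta)k$ for a fixed $\delta>0$, then the true worst case is smaller than this by a factor $\exp(k^{1/2+o(1)})$, and (*ii*) for $r\ge2$, using the Hadamard bound as well leaves the worst case unchanged. In particular, every real $2k\times k$ matrix has a maximal minor whose square is at least $\exp(k^{1/2-o(1)})$ times the mean square, and the exponent $1/2$ is best possible.

KEY WORDS AND PHRASES: D-optimal; Spectral bound; Maximum-volume submatrix; Cauchy–Binet formula; Maximum principle.

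## 1. Introduction.

Let the real $1\times m$ vectors $x_i$ $(i\in E)$ be the potential design points of a linear model. For $S\subset E$, let $X(S)$ have rows $x_i$, $i\in S$, and put $D(S):=X^t(S)X(S)$. Given $F\subset E$ with $D(F)$ invertible, the D-optimality problem is to find

$$\mathrm{OPT}:=\max\{\det(D(S)) : F\subset S\subset E,\ |S|=s\}.$$

We write $n:=|E\setminus F|$ and $k:=s-|F|$, and we assume that $1\le k<n$. Put $Y:=X(E\setminus F)D^{-1/2}(F)$ and $K:=I+YY^t$, so that $\det(D(F\cup A))=\det(D(F))\det(K_{A,A})$ for $A\subset E\setminus F$.

Ko, Lee and Wayne (1994) built a branch-and-bound algorithm on two upper bounds for OPT. Their *spectral bound* $\mathcal S$ is $\det(D(F))$ times the product of the $k$ greatest eigenvalues of $K$. The *Hadamard bound* $\mathcal H$, adapted from Welch (1982), uses the $k$ greatest diagonal entries instead. We ask how large a gap this algorithm may have to close. That is, we study

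$$\rho(n,k,m):=\sup\ \mathcal S/\mathrm{OPT},$$

where the supremum is over all instances with the given $n$, $k$ and $m$.

Let $r:=\min\{k,m\}$, and fix $0<\delta\le1$. Our main result is that if $m\ge\delta k$, $n\ge(1+\delta)k$, and $k$ is large in terms of $\delta$, then

$$\frac{\binom nr}{\binom kr}\exp\big(-C\sqrt k\,\log k\big)\ \le\ \rho(n,k,m)\ \le\ \frac{\binom nr}{\binom kr}\exp\Big(-\frac{c\,\delta^{12}\sqrt k}{\log^7k}\Big). \tag{1.1}$$

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The range includes the proportions $n:k:m=2:1:1$ and $3:2:1$ of the random test problems of Ko, Lee and Wayne.

Ponte, Fampa and Lee (2023, 2025) compared the spectral bound with convex relaxations, and Li et al. (2022) bounded the gaps of such relaxations. The work closest to ours finds a large determinant by averaging with the Cauchy–Binet formula. It includes the rounding guarantees of Nikolov (2015) and Singh and Xie (2020), and the refinement of the Dvoretzky–Rogers volume bound by Pełczyński and Szarek (1991) and Fodor, Naszódi and Zarnócz (2019). For a matrix with orthonormal columns and rows of equal length, these results promise no more than the average determinant. The upper bound in (1.1) says that the average can always be beaten by a superpolynomial factor, even when $n$ is only a constant multiple of $k$. We know of no earlier published bound of this kind.

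In Section 2, we express $\rho$ through an extremal problem for minors. In Section 3, we construct bad instances. In Section 4, we prove an inequality for determinants on a cube, which is the main step. In Section 5, we deduce (1.1).

## 2. Reduction to Minors.

Let $r\le k\le n$, and let $U$ be a real $n\times r$ matrix of rank $r$. Let $U_S$ consist of the rows indexed by $S$. For $|S|\ge r$, let $\mathrm{av}(S)$ be the mean of $\det(U_A)^2$ over the $r$-subsets $A$ of $S$. The Cauchy–Binet formula gives $\det(U_S^tU_S)=\binom{|S|}r\mathrm{av}(S)$. Also,

$$\mathrm{av}(S)\text{ is the mean of }\mathrm{av}(T)\text{ over the }j\text{-subsets }T\text{ of }S\qquad(r\le j\le|S|). \tag{2.1}$$

Define

$$\gamma_k(U):=\frac{\max_{|S|=k}\mathrm{av}(S)}{\mathrm{av}(\{1,\dots,n\})},\qquad \gamma(n,k,r):=\min_U\gamma_k(U).$$

Thus $\gamma_k(U)$ is the factor by which the best $k$-point design on the rows of $U$ beats the average one. It depends only on the column space of $U$, so the minimum exists and we may take the columns to be orthonormal. In that case,

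$$\max_{|S|=k}\det(U_S^tU_S)=\gamma_k(U)\tbinom kr\big/\tbinom nr. \tag{2.2}$$

**Lemma 2.1.** The number $\gamma(n,k,r)$ is nondecreasing in $n$ and nonincreasing in $k$. For $k<n$, we have $\gamma(n,k,k)=\gamma(n,n-k,n-k)$.

*Proof:* Let $k\le n'\le n$. By (2.1), some $n'$-set $T$ has $\mathrm{av}(T)\ge\mathrm{av}(\{1,\dots,n\})$, and then $\gamma_k(U)\ge\gamma_k(U_T)$. Monotonicity in $k$ also follows from (2.1). The last claim holds because complementary minors of an orthogonal matrix have equal absolute values. ■

**Proposition 2.2.** With $r=\min\{k,m\}$,

$$\rho(n,k,m)=\frac{\binom nr}{\binom kr\,\gamma(n,k,r)}.$$

If $r\ge2$, the supremum of $\min\{\mathcal H,\mathcal S\}/\mathrm{OPT}$ has the same value.

*Proof:* Let the diagonal matrix $\Gamma$ hold the $r$ greatest eigenvalues of $YY^t$, and let $U$ hold corresponding orthonormal eigenvectors. Then $\mathcal S=\det(D(F))\det(I+\Gamma)$ and $K\succeq I+U\Gamma U^t$. For a $k$-set $A$ with $W:=U_A^tU_A$ invertible, we have $W\preceq I$, so

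$$\det(K_{A,A})\ge\det(I+W\Gamma)=\det(W)\det(W^{-1}+\Gamma)\ge\det(W)\det(I+\Gamma).$$

With (2.2), this bounds $\rho$ from above.

Conversely, let $U$ have orthonormal columns and attain $\gamma(n,k,r)$. After a rotation of the columns, every nonzero row of $U$ has a nonzero first entry. Take $X(F)=I_m$, and let $Y$ be $U\,\mathrm{diag}(z^2,z,\dots,z)$ followed by $m-r$ zero columns. As $z\to\infty$,

$$\mathcal S=z^{2r+2}(1+o(1)),\qquad \det(K_{A,A})=z^{2r+2}\big(\det(U_A^tU_A)+o(1)\big).$$

Hence $\mathcal S/\mathrm{OPT}$ tends to the stated value. At least $r$ rows of $U$ are nonzero, so $\mathcal H$ grows at least like $z^{4r}$. If $r\ge2$, it eventually exceeds $\mathcal S$. ■

**Example 2.3. Averaging Is Not Sharp.** We have $\rho(4,2,2)=5$, whereas averaging gives $6$. Scale a $4\times2$ matrix so that its minors $p_{ij}$ have greatest absolute value $1$. By the Plücker relation, the numbers $|p_{12}p_{34}|$, $|p_{13}p_{24}|$, $|p_{14}p_{23}|$ have the form $u$, $v$, $u+v$ in some order. Since $a^2+b^2\le1+a^2b^2$ for $a,b\in[-1,1]$,

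$$\textstyle\sum_{i<j} p_{ij}^2\le3+u^2+v^2+(u+v)^2\le5.$$

The rows $(1,0),(0,1),(1,1),(1,1)$ attain equality. ■

## 3. Bad Instances.

**Proposition 3.1.** For $2\le r\le k\le n$,

$$\log\gamma(n,k,r)\le C\sqrt{r\,\log r\,\log\min\{2n/r,\ r\}}.$$

*Proof:* By Lemma 2.1, we may assume that $k=r$ and $n\ge2r$. Let $U$ have independent standard normal entries. For an $r$-set $A$, the number $\det(U_A)^2$ is distributed as a product of independent variables $\chi^2_1,\dots,\chi^2_r$. For a positive integer $p$,

$$\mathbb E(\chi_j^2/j)^p=\prod_{i=0}^{p-1}(1+2i/j)\le e^{p^2/j}.$$

Markov's inequality and a union bound show that, with probability at least $2/3$,

$$\max_A\det(U_A)^2\le r!\,\Big(3\tbinom nr\Big)^{1/p}e^{p(1+\log r)}.$$

Similarly, $\det(U^tU)$ is a product of independent variables $\chi^2_{n-r+1},\dots,\chi^2_n$, and so

$$\mathbb E\,\frac{r!}{\mathrm{av}(\{1,\dots,n\})}=\prod_{j=n-r+1}^n\frac j{j-2}=\frac{n(n-1)}{(n-r)(n-r-1)}\le6.$$

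Thus the average is at least $r!/18$ with probability at least $2/3$. Some $U$ has both properties. Taking $p=\lceil\sqrt{r\log(n/r)/\log r}\,\rceil$ gives $\log\gamma(n,r,r)\le C\sqrt{r\log r\log(n/r)}$, which settles the case $n\le r^2$.

If $n>r^2$, take a matrix attaining $\gamma(r^2,r,r)$ and replicate each row $n$ times. The greatest squared minor is unchanged. A random $r$-set contains no two copies of one row with probability at least $1-\binom r2/r^2\ge1/2$, so the average is at most halved. Hence $\gamma(n,r,r)\le\gamma(nr^2,r,r)\le2\gamma(r^2,r,r)$. ■

## 4. A Determinant Inequality on the Cube.

Fix $n\ge3$ and put $\ell:=\log n$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, and $|\cdot|$ for the Euclidean norm. The entrywise product is $\circ$, and $\langle A,B\rangle:=\sum A_{ij}B_{ij}$. The diagonal matrix with diagonal $x$ is $[x]$. The vector $y$ is always uniformly random in $\{-1,1\}^n$.

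Let $\mathcal M$ be the set of real symmetric $n\times n$ matrices with $\|M\|\le1$. For $M\in\mathcal M$, define

$$\Lambda(M):=1+\log\max_{x\in[-1,1]^n}\det(I+[x]M)\ \ge1.$$

Our goal is to show that $\Lambda(M)$ is at least about $\sqrt n$ when the eigenvalues of $M$ stay away from zero.

On the open cube the determinant is positive, and we put

$$d(x):=\Lambda(M)-\log\det(I+[x]M)\ge1,\qquad M(x):=(I+M[x])^{-1}M=\sum_{j\ge0}(-M[x])^jM.$$

The matrix $M(x)$ is symmetric, and

$$\det(I+[x+x']M)=\det(I+[x]M)\,\det(I+[x']M(x)). \tag{4.1}$$

Expanding in $x'$, we see that $\partial_id(x)=-M(x)_{ii}$, and that the Hessian of $d$ is $J(x):=M(x)\circ M(x)$. On the half cube $H:=[-\frac12,\frac12]^n$ we have $\|M(x)\|\le2$, so (4.1) gives

$$M(x)/2\in\mathcal M,\qquad\Lambda(M(x)/2)\le d(x)\qquad(x\in H). \tag{4.2}$$

Let $M_i$ be the $i$th column of $M$, and put $w_{ij}:=M_i\circ M_j$. The quadratic part of the Taylor series of $J(x)$ at $0$ is

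$$(M[x]M)\circ(M[x]M)+2M\circ(M[x]M[x]M)=\sum_{i,j}x_ix_j\big(w_{ij}w_{ij}^t+2M_{ij}[M_i]M[M_j]\big). \tag{4.3}$$

Let $\nu$ be the least number, not less than $1$, such that

$$\|M\circ M\|_*\le\nu\,\Lambda(M)\quad\text{for all }M\in\mathcal M.$$

It is finite, since $\|M\circ M\|_*\le\sum M_{ij}^2\le n$. By (4.2),

$$\|J(x)\|_*\le4\nu\,d(x)\qquad(x\in H). \tag{4.4}$$

We will use (4.4) to bound fourth derivatives of $d$ in terms of $\nu$. A maximum principle will then show that $\nu$ is small.

**Lemma 4.1.** For $M\in\mathcal M$, we have $\sum_iM_{ii}^2\le4\Lambda(M)$, and $|\nabla d|^2\le16d$ on $H$. For real $z$ with $|z|\le\frac12$, we have $\mathbb E\,d(zy)\le e^2\Lambda(M)$.

*Proof:* Take $x_i=M_{ii}/2$ and $A=[x]M$. For $j\ge2$, we have $|\mathrm{tr}(A^j)|\le2^{2-j}\|A\|_F^2\le2^{2-j}|x|^2$. The series for the logarithm gives

$$\log\det(I+A)\ge\mathrm{tr}(A)-|x|^2=\tfrac14\textstyle\sum_iM_{ii}^2.$$

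This proves the first claim, and (4.2) then gives the second.

Let $u(z):=\mathbb E\,d(zy)$, an even function, and let $0\le z\le\frac12$. Then $u'(z)=-\sum_i\mathbb E\,y_iM(zy)_{ii}$. Fix all signs but $y_i$. The determinant is affine in $x_i$, so the values of $M(zy)_{ii}$ at $y_i=\pm1$ have the form $\theta_\pm=\theta/(1\pm z\theta)$. They satisfy

$$\tfrac12(\theta_--\theta_+)=z\theta_+\theta_-\le\tfrac z2(\theta_+^2+\theta_-^2).$$

Hence $u'(z)\le z\,\mathbb E|\nabla d(zy)|^2\le16z\,u(z)$. Since $u(0)=\Lambda(M)$, the last claim follows. ■

We need the matrix Khintchine inequality, in the form given by Tropp (2012). Let the real matrices $A_i$ have size $n_1\times n_2$, and let $v^2:=\max\{\|\sum A_i^tA_i\|,\|\sum A_iA_i^t\|\}$. Then

$$\Pr\Big(\big\|\textstyle\sum y_iA_i\big\|>uv\Big)\le(n_1+n_2)e^{-u^2/2}\qquad(u\ge0).$$

If $n_1,n_2\le n^2$, it follows that $\|\sum y_iA_i\|$ has $L^{3\ell}$ norm at most $C\sqrt\ell\,v$. The next lemma is a standard iteration of this estimate (compare Haagerup and Pisier (1993)).

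**Lemma 4.2.** Let $B_{ij}$ $(1\le i,j\le n)$ be real symmetric $n\times n$ matrices, and let $\sigma>0$. Suppose that $\sum_{i,j}B_{ij}^2\preceq\sigma^2I$, and that the block matrix $(B_{ij})$ has norm at most $\sigma$. Then $B(y):=\sum_{i\ne j}y_iy_jB_{ij}$ always has norm at most $n\sigma$, and it has norm at most $C\ell\sigma$ with probability at least $1-n^{-3}$.

*Proof:* The first claim follows from the Cauchy–Schwarz inequality. For the second, $B(y)/4$ is the mean, over all sets $T\subset\{1,\dots,n\}$, of

$$\sum_{i\in T}y_iA_i,\qquad\text{where }A_i:=\sum_{j\notin T}y_jB_{ij}.$$

Fix $T$. Given the signs outside $T$, the parameter $v$ of this sum is

$$\Big\|\sum_{i\in T}A_i^2\Big\|^{1/2}=\Big\|\sum_{j\notin T}y_jW_j\Big\|,$$

where $W_j$ is formed by stacking the matrices $B_{ij}$, $i\in T$. The two hypotheses give $\|\sum W_j^tW_j\|\le\sigma^2$ and $\|\sum W_jW_j^t\|\le\sigma^2$, respectively. Apply the Khintchine inequality twice, and then the triangle inequality over $T$. This shows that $\|B(y)\|$ has $L^{3\ell}$ norm at most $C\ell\sigma$. Markov's inequality finishes the proof. ■

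From now on, put $\Theta:=\nu\,\ell^3\Lambda(M)$. The matrix $\Pi$ in the next proof is a regularized form of the change of position of Lewis (1978).

**Lemma 4.3.** Let $M\in\mathcal M$ and $q>0$. There are a set $G\subset\{1,\dots,n\}$ and a subspace $V$ of vectors supported on $G$, with codimension less than $q$ in $\mathbb R^n$, such that the orthogonal projector $P$ onto $V$ satisfies

$$\sum_{i,j\in G}|Pw_{ij}|^4\le C\,\Theta^2/q.$$

*Proof:* Let $\sigma>0$, to be chosen at the end.

*Step 1: removing large entries.* Let $a_i$ be the $i$th diagonal entry of the positive semidefinite square root of $J(0)^2$. Then $\sum a_i=\|J(0)\|_*\le\Theta$. The spectral theorem and the Cauchy–Schwarz inequality give $M_{ij}^2\le\sqrt{a_ia_j}$. Let $G:=\{i:a_i\le\sigma\}$, which omits at most $\Theta/\sigma$ indices.

Replace the rows and columns of $M$ outside $G$ by zeros, keeping the numbers $\Theta$ and $a_i$. This increases neither $\|M\|$ nor $\Lambda(M)$, and it does not affect the sum to be bounded. Now all entries satisfy

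$$M_{ij}^2\le\min\{\sigma,\sqrt{\sigma a_i}\}. \tag{4.5}$$

*Step 2: a test matrix.* Let $\Pi$ minimize

$$\tfrac12\sum_{i,j}(w_{ij}^t\Pi w_{ij})^2+\sigma^2\big(\mathrm{tr}(\Pi)-\log\det(\Pi)\big)$$

over positive definite matrices. The sublevel sets are compact, so a minimizer exists. Put $\kappa_{ij}:=w_{ij}^t\Pi w_{ij}$. Stationarity says that

$$Z:=\sum_{i,j}\kappa_{ij}w_{ij}w_{ij}^t=\sigma^2(\Pi^{-1}-I).$$

Consequently

$$\Pi\preceq I,\qquad\Pi Z\Pi\preceq\sigma^2I,\qquad\sum_{i,j}\kappa_{ij}^2=\sigma^2\,\mathrm{tr}(I-\Pi). \tag{4.6}$$

Put $u_{ij}:=\Pi w_{ij}$ and $B_{ij}:=u_{ij}u_{ij}^t$. Since $|u_{ij}|^2\le\kappa_{ij}$, we have $\sum B_{ij}^2\preceq\Pi Z\Pi\preceq\sigma^2I$.

The entry of the block matrix $(w_{ij}w_{ij}^t)$ in row $(i,g)$ and column $(j,h)$ is $M_{ig}\cdot M_{ih}M_{gj}\cdot M_{jh}$. The middle factors form $M\otimes M$ with its columns permuted. The outer factors are diagonal scalings of norm at most $\sqrt\sigma$. Hence this block matrix has norm at most $\sigma$. Multiplying it on both sides by $I\otimes\Pi$ gives $(B_{ij})$, so Lemma 4.2 applies.

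*Step 3: an upper estimate.* The function $\phi(z):=\mathbb E\langle B(y),J(zy)\rangle$ is analytic for complex $|z|<1$. For $|z|\le\frac12$ we have $\|M(zy)\|_F^2\le4n$, so $|\langle B(y),J(zy)\rangle|\le4n^2\sigma$ for every $y$. For real $z$ in this range, (4.4) and Lemmas 4.1 and 4.2 give the better bound

$$|\phi(z)|\le C\ell\sigma\cdot4\nu\,\mathbb E\,d(zy)+n^{-3}\cdot4n^2\sigma\le C\sigma\Theta/\ell^2.$$

By Cauchy's estimates, the Taylor polynomial of $\phi$ of degree $\lceil2\log_2n\rceil$ is within $4\sigma$ of $\phi$ on $[-\frac14,\frac14]$. It is therefore also bounded by $C\sigma\Theta/\ell^2$ there.

Bernstein's inequality states that a polynomial $p$ of degree $N$ satisfies $|p'(z)|\le N(a^2-z^2)^{-1/2}\max_{[-a,a]}|p|$ for $-a<z<a$. Apply it to the Taylor polynomial with $a=\frac14$, and to its derivative with $a=\frac18$. We obtain

$$|\phi''(0)|\le C\sigma\Theta. \tag{4.7}$$

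*Step 4: a lower estimate.* By (4.3),

$$\phi''(0)=4\sum_{i\ne j}\big(\kappa_{ij}^2+2M_{ij}\,u_{ij}^t[M_i]M[M_j]u_{ij}\big).$$

By (4.5), the second term in the parentheses has absolute value at most

$$2|M_{ij}|\,\sigma^{1/2}(a_ia_j)^{1/4}\kappa_{ij}\le\tfrac12\kappa_{ij}^2+\sigma M_{ij}^2(a_i+a_j).$$

The rows of $M$ have length at most $1$, so $\sum_{i,j} M_{ij}^2(a_i+a_j)\le2\Theta$. Thus (4.7) yields $\sum_{i\ne j}\kappa_{ij}^2\le C\sigma\Theta$. Moreover $\kappa_{ii}\le\sum_jM_{ij}^4\le\sqrt{\sigma a_i}$, so $\sum_i\kappa_{ii}^2\le\sigma\Theta$. By (4.6),

$$\sum_{i,j}\kappa_{ij}^2\le C\sigma\Theta,\qquad\mathrm{tr}(I-\Pi)\le C\Theta/\sigma.$$

Let $V$ consist of the vectors supported on $G$ that lie in the span of the eigenvectors of $\Pi$ with eigenvalue at least $\frac12$. Its codimension is at most $C_0\Theta/\sigma$ for an absolute constant $C_0$. Also $P\preceq2\Pi$, so $|Pw_{ij}|^2\le2\kappa_{ij}$. Take $\sigma=2C_0\Theta/q$. ■

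**Lemma 4.4.** Let $M,Q\in\mathcal M$, and let $\Delta:=\sum_{i,j}Q_{ij}\partial_i\partial_j$. Then $|\Delta^2d|\le C\nu\ell^4d$ on $H$.

*Proof:* By (4.1), the value of $\Delta^2d(x)$ is $16$ times the corresponding value at $0$ for the matrix $M(x)/2$. By (4.2), it is therefore enough to show that $|\Delta^2d(0)|\le C\ell\Theta$.

Since $\Delta d=\langle Q,J\rangle$, (4.3) gives

$$\Delta^2d(0)=2\beta(Q,Q)+4\,\mathrm{tr}\big((Q\circ M)M(Q\circ M)M\big),$$

where

$$\beta(A,A'):=\sum_{i,j}A'_{ij}\,w_{ij}^tAw_{ij}=\sum_{g,h,i,j}A_{gh}A'_{ij}M_{gi}M_{gj}M_{hi}M_{hj}.$$

The last expression shows that the bilinear form $\beta$ is symmetric. Since $\|Q\circ Q\|\le1$, the trace has absolute value at most

$$\|Q\circ M\|_F^2=\langle Q\circ Q,J(0)\rangle\le\|J(0)\|_*\le\Theta.$$

For $0\le j\le N:=\lceil\log_2n\rceil$, apply Lemma 4.3 with $q=2^j$ to get $G_j$, $V_j$ and $P_j$. Let $R_j$ be the projector onto $V_0\cap\dots\cap V_j$, and let $R_{N+1}:=0$. Then $R_0=I$, and $R_{j+1}$ has corank at most $2^{j+2}$. Put $Q_j:=R_jQR_j$. By the symmetry of $\beta$,

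$$\beta(Q,Q)=\sum_{j=0}^N\beta(Q_j+Q_{j+1},\,Q_j-Q_{j+1}).$$

For every vector $w$, we have $|w^t(Q_j+Q_{j+1})w|\le2|P_jw|^2$. The matrix $Q_j-Q_{j+1}$ vanishes outside $G_j\times G_j$, and its Frobenius norm is at most $2\|R_j-R_{j+1}\|_F\le4\cdot2^{j/2}$. By the Cauchy–Schwarz inequality and Lemma 4.3, each of the $N+1$ terms has absolute value at most $C\Theta$. ■

We can now bound $\nu$. The argument follows the pattern of the gradient estimate of Cheng and Yau (1975). For a quadratic form in place of a log-determinant, the analogous statement bounds the max-cut surplus of a graph below by its energy, up to a logarithm (see Räty and Tomon (2025)).

**Proposition 4.5.** $\nu\le C\ell^4$.

*Proof:* We may assume that $\nu\ge16$. Choose $M\in\mathcal M$ with $\|J(0)\|_*\ge\frac\nu2\Lambda(M)$. Let $Q$ be the projector onto the span of the eigenvectors of $J(0)$ with negative eigenvalues. Define $\Delta$ as in Lemma 4.4, and put $\psi:=-\Delta d$. By Lemma 4.1, $\mathrm{tr}(J(0))\le4\Lambda(M)$, so

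$$\psi(0)=\tfrac12\big(\|J(0)\|_*-\mathrm{tr}(J(0))\big)\ge\tfrac\nu8\,d(0).$$

By (4.4), $\psi\le4\nu d$ on $H$.

Let $\tau:=2\log(66n)$ and $b(x):=\frac1n\sum_i\cosh(\tau x_i)$. Then $b\ge b(0)=1$ everywhere, and $b\ge33$ on the boundary of $H$. Let $\mu$ be the maximum of $\psi/(bd)$ on $H$. We have $\mu\ge\nu/8$, while the quotient is at most $4\nu/33$ on the boundary. So the maximum is attained at an interior point.

At that point, the nonnegative function $\mu bd-\psi$ vanishes, so its Hessian is positive semidefinite. Since $Q\succeq0$,

$$0\le\Delta(\mu bd-\psi)=\mu\big(d\,\Delta b+2\,\nabla b^tQ\,\nabla d+b\,\Delta d\big)+\Delta^2d.$$

At the same point, $\Delta d=-\psi=-\mu bd$. We also have $\Delta b\le\tau^2b$, $|\nabla b|\le\tau b$ and $|\nabla d|\le4\sqrt d\le4d$. With Lemma 4.4, we get

$$\mu^2b^2d\le\mu bd\,(\tau^2+8\tau)+C\nu\ell^4d.$$

Divide by $\mu b^2d$, and use $b\ge1$ and $\nu\le8\mu$. This gives $\mu\le C\ell^4$, and hence $\nu\le C\ell^4$. ■

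**Proposition 4.6.** If $M\in\mathcal M$ and $M^2\succeq\eta^2I$ with $\eta>0$, then

$$\Lambda(M)\ge\frac{c\,\eta^6\sqrt n}{\log^7n}.$$

*Proof:* By the Schur product theorem, $\sum_{i,j}w_{ij}w_{ij}^t=M^2\circ M^2\succeq\eta^4I$. Also $\sum_j|w_{ij}|^2\le1$ for each $i$. Apply Lemma 4.3 with $q=\eta^4n/6$. The set $G$ omits fewer than $q$ indices, so

$$\sum_{i,j\in G}|Pw_{ij}|^2\ge\eta^4(n-q)-2q\ge\eta^4n/2.$$

There are at most $n^2$ terms, and the Cauchy–Schwarz inequality gives $\eta^8/4\le C\Theta^2/q$. Hence $\Theta\ge c\eta^6\sqrt n$. By Proposition 4.5, $\Theta\le C\ell^7\Lambda(M)$. ■

## 5. The Worst Case.

It remains to turn a good point of the cube into a design with exactly $k$ points.

**Lemma 5.1.** Let $r\le k<n$, and let the $n\times r$ matrix $U$ have orthonormal columns. Put $p:=r/n$, $\epsilon:=(n-k)/(8n)$ and $M:=\epsilon(UU^t-pI)$. Then

$$\det(I+[x]M)\le2(n+1)\,\gamma_k(U)\qquad\text{for all }x\in[-1,1]^n.$$

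*Proof:* Put $\omega_i:=1+\epsilon x_i/(1-\epsilon px_i)$. Then $|\omega_i-1|\le2\epsilon$ and $1-p+p\omega_i=(1-\epsilon px_i)^{-1}$. Let $e_r$ denote the $r$th elementary symmetric polynomial. Factoring out $I-\epsilon p[x]$, we find

$$\det(I+[x]M)=\frac{\det(U^t[\omega]U)}{\prod_i(1-p+p\omega_i)}\le\frac{\det(U^t[\omega]U)}{p^r(1-p)^{n-r}e_r(\omega)}\le(n+1)\binom nr\frac{\det(U^t[\omega]U)}{e_r(\omega)}.$$

The last step holds because $r$ is a mode of the binomial distribution with parameters $n$ and $p$. The last quotient is unchanged by scaling $\omega$, so we may now assume that $1-4\epsilon\le\omega_i\le1$.

Form a random set $S$ by including each $i$ independently with probability $\omega_i$. Given that $S$ contains a particular $r$-set $A$, the expected number of omitted indices is at most $4\epsilon n=(n-k)/2$. By Markov's inequality,

$$\Pr(A\subset S,\ |S|\ge k)\ge\tfrac12\textstyle\prod_{i\in A}\omega_i.$$

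Whenever $|S|\ge k$, (2.1) gives $\mathrm{av}(S)\le\gamma_k(U)/\binom nr$. By the Cauchy–Binet formula,

$$\tfrac12\det(U^t[\omega]U)\le\mathbb E\big[\det(U_S^tU_S)\,\mathbf 1_{|S|\ge k}\big]\le\frac{\gamma_k(U)}{\binom nr}\,\mathbb E\binom{|S|}r=\frac{\gamma_k(U)\,e_r(\omega)}{\binom nr}.$$

Combining this with the first display proves the lemma. ■

**Proposition 5.2.** For each $0<\delta\le1$ there is a $k_0$ with the following property. If $k\ge k_0$, $\delta k\le r\le k$ and $n\ge(1+\delta)k$, then

$$\frac{c\,\delta^{12}\sqrt k}{\log^7k}\le\log\gamma(n,k,r)\le C\sqrt k\,\log k.$$

Consequently, (1.1) holds whenever $k\ge k_0$, $m\ge\delta k$ and $n\ge(1+\delta)k$. It also holds when $\mathcal S$ is replaced by $\min\{\mathcal H,\mathcal S\}$ in the definition of $\rho$.

*Proof:* Take $k_0\ge2/\delta$, so that $r\ge2$. The upper bound on $\gamma$ is Proposition 3.1.

For the lower bound, Lemma 2.1 lets us assume that $n=\lceil(1+\delta)k\rceil\le2k$. In Lemma 5.1, both $p$ and $1-p$ are then at least $\delta/2$, and $\epsilon\ge\delta/16$. The eigenvalues of $M$ are $\epsilon(1-p)$ and $-\epsilon p$, so Proposition 4.6 applies with $\eta=\delta^2/32$. Hence, for every $U$,

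$$\log\gamma_k(U)\ge\Lambda(M)-1-\log(2n+2)\ge\frac{c\,\delta^{12}\sqrt k}{\log^7k}-C\log k.$$

The last term is absorbed when $k_0$ is large. The statements about $\rho$ follow from Proposition 2.2. ■

When $m\ge k$, the condition on $n$ can be removed. Put $h:=\min\{k,n-k\}$. Lemma 2.1 gives $\gamma(n,k,k)=\gamma(n,h,h)$, and Proposition 5.2 with $\delta=1$ yields the following.

**Proposition 5.3.** Uniformly over $m\ge k$, as $h=\min\{k,n-k\}\to\infty$,

$$\rho(n,k,m)=\binom nk\exp\big(-h^{1/2+o(1)}\big).$$

Some condition on $m$ is needed in (1.1). For every $r\le n$, there is an $n\times r$ matrix $U$ with orthonormal columns and rows of equal length. The arithmetic–geometric mean inequality gives $\det(U_S^tU_S)\le(k/n)^r$ for $|S|=k$. Hence $\gamma(n,k,r)\le\prod_{i<r}(1-i/k)^{-1}$, which is at most $2$ when $k\ge r^2$.

The upper bounds on $\rho$ also apply when $D(F)$ is singular. For that case, Ko, Lee and Wayne add fixed rows of size proportional to $\sqrt\alpha$, and they prove that the resulting bound $\mathcal S_\alpha$ stays finite as $\alpha\to0$. The perturbed problem has the same $n$, $k$ and $m$, so $\limsup_{\alpha\to0}\mathcal S_\alpha\le\rho(n,k,m)\cdot\mathrm{OPT}$.

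Our estimates are asymptotic, and the proof does not supply an efficient way to find the good design. The power of the logarithm also remains open: for large $k$, Propositions 3.1 and 5.2 place $\log\gamma(2k,k,k)$ between $c\sqrt k/\log^7k$ and $C\sqrt{k\log k}$.
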